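# A sharp limit on approximating action importance with the most likely transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** History-Explanation based on Predicates (HXP) scores the actions of a Reinforcement Learning agent by enumerating scenarios, and saves time by replacing some transitions with the most likely ones. We determine how far this idea can be taken. We consider all rules that reweight transitions in favour of the more likely ones, with ties ordered in advance, and we allow the rule to depend on the predicate. In every finite environment whose states record the past, the similarity that such rules can guarantee with $N$ scenarios is matched, up to any fixed loss, by a simple threshold rule with $N\cdot 2^{O(\sqrt{\log N})}$ scenarios. If moreover all non-zero transition probabilities are at least $N^{-o(1)}$, then a factor $2^{c\sqrt{\log_2 N}}$ leaves a loss of at most $2\Phi(-c/2)+o(1)$, where $\Phi$ is the standard normal distribution function. An example attains this loss for every $c>0$.

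**Keywords:** Explainable Reinforcement Learning · Action Importance · Determinization · Lower Bounds

## 1 Introduction

An explanation of a Reinforcement Learning (RL) agent often has to be computed approximately. The user then needs to know whether it reflects the agent or the approximation.

Saulières, Cooper and Dupin de Saint-Cyr [11] introduced History-Explanation based on Predicates (HXP), which measures how much each action of a history helps a given predicate to hold $k$ steps later. They showed that these importance scores are #W[1]-hard to compute, and proposed to keep only the most likely transition during the last $n$ steps of each scenario. On histories of length 5, the approximate scores were very similar to the exact ones. They raised the problem of finding the best trade-off between computation and accuracy.

Their heuristic has many possible refinements. One could choose the deterministic steps separately in each branch, keep several likely transitions, or tailor these choices to the predicate. We give a lower bound for all these refinements at once. It assumes that ties between transitions are ordered in advance and that states record the past, so that a predicate can refer to the whole scenario.

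The bound holds for each such environment, policy and history individually. It shows that a rule which just compares the probability of each partial scenario with a threshold is nearly optimal: to match any guarantee achievable with $N$ scenarios, up to a fixed loss, it needs only $2^{O(\sqrt{\log N})}$ times as many. This factor depends on neither the horizon nor the branching factor. It cannot be reduced, and when no transition is extremely unlikely we determine the exact asymptotic worst-case trade-off between this factor and the loss.

The main difficulty is that the rule is chosen after the predicate. A rule fixed in advance is defeated by the predicate "this scenario was not generated". We need a single predicate that defeats every rule, and the bound suggested by that counting argument turns out to be false in this setting.

Section 2 proves the general bounds. Section 3 shows that they are sharp and applies them to idealized versions of the problems of [11]. Section 4 discusses earlier work and Section 5 concludes.

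## 2 Simplified History-Explanations

We fix a finite Markov Decision Process (MDP), a deterministic policy $\pi$ and a history $s_0,a_0,\dots,a_{k-1},s_k$, with at least two available actions in each of $s_0,\dots,s_{k-1}$. We write $\log$ for $\log_2$.

For $i<k$ and $a\in A(s_i)$, a *scenario* consists in doing $a$ from $s_i$ and then following $\pi$ for $k$ steps. Episodes that end earlier are padded with dummy steps. These scenarios are the leaves of a tree $T_{i,a}$ whose nodes are the partial scenarios. Within one tree, $P(v)$ is the probability of passing through node $v$, and $I(v)=-\log P(v)$. The children of each node are listed by decreasing transition probability, $p_1\ge\dots\ge p_b>0$. Ties are broken once and for all, before any predicate is chosen.

Given a predicate $d$, the *utility* $u_{i,a}$ is the probability that the final state of a scenario of $T_{i,a}$ satisfies $d$. As in [11], the importance scores and their similarity to approximate scores $imp'$ are

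$$imp_i=u_{i,a_i}-\operatorname*{avg}_{a\ne a_i}u_{i,a},\qquad \text{similarity}=1-\frac{\|imp-imp'\|_2}{2\sqrt k}.$$

**Definition 1.** *A* simplification *of a tree replaces, at each node, the vector $(p_j)$ by a probability vector $(p'_j)$ such that*

$$p'_1/p_1\ \ge\ p'_2/p_2\ \ge\ \dots\ \ge\ p'_b/p_b .$$

*We denote by $Q$ the resulting distribution on scenarios. Its* size *is the number of scenarios $x$ with $Q(x)>0$. A* simplified HXP with budget $N$ *chooses a simplification of size at most $N$ for each tree, and computes $imp'$ with $Q$ in place of $P$.*

For example, a simplification may keep the first $j$ children and renormalize, with $j$ depending on the node. The approximate HXP of [11] takes $j=1$ on the last $n$ levels and $j=b$ elsewhere. Giving the discarded probability to the most likely child is also a simplification.

**Definition 2.** *For $m\ge0$, the* guaranteed similarity *is*

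$$\mathrm{Sim}(m)=\min_d\ \sup\ \text{similarity},$$

*where $d$ ranges over the predicates that hold in $s_k$, and the supremum is over the simplified HXPs with budget $2^m$.*

Thus the simplification is chosen with full knowledge of $d$ and at no cost. An upper bound on $\mathrm{Sim}(m)$ also applies to every outcome of a randomized choice. We compare $\mathrm{Sim}$ with the total probability of the unlikely scenarios.

**Definition 3.** *The* tail *of a tree is $\gamma(L)=P(\{x: I(x)>L\})$, where $x$ ranges over its scenarios. The tail of the history is*

$$\Gamma(L)=\Big(\frac1k\sum_{i<k}e_i(L)^2\Big)^{1/2},\qquad e_i(L)=\frac12\Big(\gamma_{i,a_i}(L)+\operatorname*{avg}_{a\neq a_i}\gamma_{i,a}(L)\Big).$$

The *threshold rule* with parameter $m$ keeps, at each node, the children $w$ with $P(w)\ge2^{-m}$ and renormalizes. If there is no such child, it keeps the first one. It does not look at the predicate. The idea is classical [9,14].

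**Proposition 1.** *The threshold rule has budget $2^m$ and achieves similarity at least $1-\Gamma(m)$ for every predicate. Hence $\mathrm{Sim}(m)\ge1-\Gamma(m)$.*

*Proof.* Every retained node $v$ satisfies $Q(v)\ge P(v)$. Let $x$ be a retained scenario and $v$ the deepest node on its path with $P(v)\ge2^{-m}$. From $v$ down to $x$, only one child is kept at each step, so $Q(x)=Q(v)\ge2^{-m}$. The size is therefore at most $2^m$.

All scenarios with $I(x)\le m$ are retained, so $P(D)-Q(D)\le\gamma(m)$ for every set $D$ of scenarios. Taking complements gives $|P(D)-Q(D)|\le\gamma(m)$. Hence $|imp_i-imp'_i|\le2e_i(m)$. ∎

### 2.1 A Lower Bound for Every Environment

We say that *states record the past* if each state contains the sequence of states and actions since $s_0$, including dummy steps. Any MDP can be extended in this way, for the $2k$ steps that matter here, without changing the dynamics or the policy. Some assumption of this kind is necessary: if all scenarios end in the same state, every approximation is exact.

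We first reduce the problem to binary trees. Each internal node of such a tree has a *heavy* edge of probability $q\ge1/2$ and a *light* edge of probability $r=1-q>0$. A *determinization* chooses a set of *forced* nodes, at which the heavy edge is always taken. The other nodes are *free* and keep their probabilities.

**Lemma 1.** *Each scenario tree can be replaced by a binary tree with the same leaves and the same distribution $P$, so that every simplification of size at most $N$ is a convex combination of determinizations of size at most $N$. Every edge probability is at least the smallest non-zero transition probability.*

*Proof.* Contract the nodes with one child. Replace each node with $b\ge2$ children by a chain $v_b,\dots,v_2$, entered at $v_b$, and let $v_1$ be its first child. The light edge of $v_j$ leads to child $j$ and has probability

$$r=\frac{p_j}{p_1+\dots+p_j}\in[p_j,1/2].$$

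The heavy edge leads to $v_{j-1}$. Child $j$ is then reached with probability $p_j$.

A simplification amounts to replacing $r$ by $r'=p'_j/(p'_1+\dots+p'_j)$. Since $p'_l\ge p_l\,p'_j/p_j$ for $l\le j$, we have $r'\le r$. Force each node independently with probability $1-r'/r$. A path meets each node at most once, so the average of the resulting distributions is $Q$. Those that occur with positive probability have their support inside that of $Q$. ∎

The next lemma reduces the construction of a predicate to that of one set of scenarios per tree.

**Lemma 2.** *Suppose that states record the past, and let $\eta\ge0$. Suppose that each tree has a set $D$ of scenarios such that $P(D)-Q(D)\ge\gamma(L)-\eta$ for every determinization $Q$ of size at most $2^m$. Then $\mathrm{Sim}(m)\le1-\Gamma(L)+\eta$.*

*Proof.* By Lemma 1, the inequality extends to all simplifications of size at most $2^m$. A final state of $T_{i,a}$ has a record of $i+k+1$ steps, which determines $i$, $a$ and the scenario. These states are therefore distinct from each other and from $s_k$.

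Let $d$ hold in $s_k$. In $T_{i,a_i}$, let it hold exactly on $D$. In $T_{i,a}$ with $a\ne a_i$, let it hold exactly outside $D$. Every simplified HXP with budget $2^m$ then has $imp_i-imp'_i\ge2(e_i(L)-\eta)$. So $0\le e_i(L)\le|imp_i-imp'_i|/2+\eta$, and the triangle inequality gives $\Gamma(L)\le1-\text{similarity}+\eta$. ∎

At a binary node, write $\ell=\log(1/q)$. The *surprisal* $\sigma$ of an edge is $\ell$ if it is heavy and $\log(1/r)$ if it is light. Its mean is the entropy $h=q\ell+r\log(1/r)$. We also define

$$X=\ell\ \text{ on the heavy edge},\qquad X=-q\ell/r\ \text{ on the light edge}.$$

**Lemma 3.** *$X$ has mean $0$, and on both edges $|X|\le3/2$ and $X^2\le\sigma$. Moreover, $\ell\le\sqrt{hr/q}$.*

*Proof.* The mean is clearly $0$, and $\ell\le1$ settles the heavy edge. For the light edge, the expansion

$$\frac{q\ell}{r}=(\log e)\Big(1-\sum_{n\ge1}\frac{r^n}{n(n+1)}\Big)$$

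shows that $q\ell/r$ is less than $3/2$ and is concave in $r$. At $r=1/2$ it has value $1$ and derivative $2\log e-4$. Put $z=1-2r\in[0,1)$. The tangent at $r=1/2$ gives $q\ell/r\le1+(2-\log e)z\le1+0.6z$. Hence

$$(q\ell/r)^2\le1+1.2z+0.36z^2\le1+(\log e)(z+z^2/2)\le1-\log(1-z)=\log(1/r).$$

Taking means in $X^2\le\sigma$ gives $q\ell^2/r\le h$, which is the last claim. ∎

For a determinization $Q$ and a node $v$ that it reaches, let $J(v)=-\log Q(v)$. This is the sum of the surprisals of the edges leaving free nodes on the path to $v$. If $Q$ has size at most $2^m$, then for every $\alpha>0$,

$$Q(\{x:J(x)>m+\alpha\})\le2^m\,2^{-m-\alpha}=2^{-\alpha}.\tag{1}$$

**Proposition 2.** *Suppose that states record the past. For all $m\ge0$ and $\alpha,t>0$, with $L=m+\alpha+t$,*

$$\mathrm{Sim}(m)\le1-\Gamma(L)+2^{-\alpha}+2\exp\Big(-\frac{t^2}{8L+6t}\Big).$$

*Proof.* Consider one binary tree. Give each edge the *charge* $\sigma-X$, which is $0$ on a heavy edge and $h/r$ on a light edge. Let $C(x)$ be the total charge of scenario $x$, and set

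$$D=\{x:C(x)>L-t/2\}.$$

Let $Q$ be any determinization, and let $M$ be the sum of $X$ over the edges leaving free nodes. Forced edges have no charge, so $C=J-M$ on the support of $Q$. Thus the single function $C$ estimates $-\log Q(x)$ for all determinizations at once, with error $M$. We now bound this error.

Put

$$\lambda=\frac{t}{2L+3t/2},\qquad \psi=\frac{\lambda^2}{2(1-3\lambda/2)}=\frac{\lambda t}{4L}\le\lambda,\qquad \beta=e^{-\lambda t/4}=\exp\Big(-\frac{t^2}{8L+6t}\Big).$$

For $|y|<1$ we have $\ln(1+y)\ge y-y^2/(2(1-|y|))$. By Lemma 3, it follows that $\exp(\pm\lambda X-\psi\sigma)\le1\pm\lambda X$. The product of the factors $1\pm\lambda X$ over the free nodes of the path is a martingale under $Q$. Hence, for either sign,

$$\mathbb E_Q\exp(\pm\lambda M-\psi J)\le1.\tag{2}$$

Suppose that $Q$ has size at most $2^m$. On $D\cap\{J\le L-t\}$ we have $-M>t/2$, so $-\lambda M-\psi J\ge\lambda t/2-\psi L=\lambda t/4$. Markov's inequality, (2) and (1) give

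$$Q(D)\le\beta+2^{-\alpha}.\tag{3}$$

Next apply (2) to $P$, which has no forced node, so that $J=I$. On $\{I>L\}\setminus D$ we have $M\ge I-L+t/2$, so

$$\lambda M-\psi I\ge(\lambda-\psi)(I-L)+\lambda t/2-\psi L\ge\lambda t/4.$$

Therefore

$$P(D)\ge\gamma(L)-\beta.\tag{4}$$

The result follows from (3), (4) and Lemma 2. ∎

**Corollary 1.** *Suppose that states record the past. Let $0<\eta<1$ and $\omega=\ln(4/\eta)$. The threshold rule with a parameter $L=m+O(\sqrt{m\omega}+\omega)$ achieves similarity at least $\mathrm{Sim}(m)-\eta$ for every predicate. The implied constant is absolute.*

*Proof.* Take $\alpha=\log(2/\eta)$ and $t=\sqrt{8\omega(m+\alpha)}+14\omega$. Then $t^2\ge\omega(8L+6t)$, so Proposition 2 gives $1-\Gamma(L)\ge\mathrm{Sim}(m)-\eta$. Apply Proposition 1. ∎

### 2.2 The Sharp Form of the Bound

We now obtain the best possible error term. The proof rescales $X$ so that its variance equals the entropy at every node.

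**Proposition 3.** *Suppose that states record the past and that every non-zero transition probability is at least $2^{-\Lambda}$, where $\Lambda\ge1$. For all $c>0$ and $m>0$,*

$$\mathrm{Sim}(m)\le1-\Gamma(m+c\sqrt m)+2\Phi(-c/2)+O\big((\Lambda/m)^{1/14}\big),$$

*where the implied constant depends only on $c$.*

*Proof.* Let $\kappa=(\Lambda/m)^{1/14}$. We may assume that $\kappa$ is small in terms of $c$, since otherwise the claim is trivial. Put

$$L=m+c\sqrt m,\quad \alpha=\kappa\sqrt m,\quad t=(c-\kappa)\sqrt m,\quad \rho=\kappa^2\sqrt m,\quad V=L+\Lambda+\rho^2 .$$

Then $L=m+\alpha+t$. Since $\sqrt m\ge\kappa^{-7}$, we also have $\Lambda\le\rho^2$, $0<t\le\rho^2$, $1/\rho\le\kappa$ and $2^{-\alpha}=O(\kappa)$.

*The set $D$.* Consider one binary tree. For the analysis, attach below each scenario a complete tree of fair coin tosses of depth greater than $L$, whose nodes are always free. Stop each path at the first node $\tau$ with $I(\tau)>L$. Then $I(\tau)\le L+\Lambda$. Define

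$$Y=\sqrt{hr/q}\ \text{ on a heavy edge},\qquad Y=-\sqrt{hq/r}\ \text{ on a light edge}.$$

At a free node, $Y$ has mean $0$, while $Y^2$ and $\sigma$ both have mean $h$. Moreover, $\sigma\le\Lambda$ and $Y^2\le h/r\le\Lambda+3/2\le3\Lambda$.

Let $W$ be the sum of $Y$ over all edges up to $\tau$. If an original scenario $x$ has $I(x)>L$, then $\tau$ lies on the path to $x$, so $W$ is determined by $x$. We set

$$D=\{x: I(x)>L\text{ and }W\le t/2\}.$$

*A Gaussian estimate.* Let $Q$ be any determinization. Let $Z$ be the sum of $Y$ over the edges leaving free nodes, up to $\tau$, and write $J=J(\tau)$. With $y=t/2-\alpha$, we claim that, for either sign,

$$\mathbb E_Q\,\Phi\Big(\frac{\pm Z-y}{\sqrt{V-J}}\Big)=\Phi(-c/2)+O(\kappa).\tag{5}$$

The function $F(z,j)=\Phi((\pm z-y)/\sqrt{V-j})$ satisfies $F_j+F_{zz}/2=0$. For $j\le L+\Lambda$ we have $V-j\ge\rho^2$, so $F_{zzz}$ and $F_{zj}$ are $O(\rho^{-3})$, and $F_{jj}$ is $O(\rho^{-4})$.

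Evaluate $F$ at the partial sums of $Z$ and $J$ along the path. A forced step leaves it unchanged. By Taylor's formula, a free step changes it by

$$F_zY+\tfrac12F_{zz}Y^2+F_j\sigma+O\Big(\frac{|Y|^3+|Y|\sigma}{\rho^3}+\frac{\sigma^2}{\rho^4}\Big).$$

The first three terms together have conditional mean $0$, and the remainder has conditional mean $O(h\sqrt\Lambda/\rho^3)$. The expected sum of $h$ over the free steps is $\mathbb E_QJ\le L+\Lambda=O(m)$. The total expected change is therefore $O(m\sqrt\Lambda/\rho^3)=O(\kappa)$. Finally, $F(0,0)=\Phi(-y/\sqrt V)=\Phi(-c/2)+O(\kappa)$, which proves (5).

By Markov's inequality, any event on which the argument of $\Phi$ on the left of (5) is at least $1/(2\kappa)$ has probability at most $\Phi(-c/2)+O(\kappa)$. We use this twice.

*The true distribution.* Under $P$ we have $Z=W$ and $J>L$, so $V-J\le2\rho^2$. If $W>t/2$, the argument with the plus sign is at least $\alpha/(2\rho)=1/(2\kappa)$. Hence

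$$P(D)\ge\gamma(L)-\Phi(-c/2)-O(\kappa).$$

*A determinization of size at most $2^m$.* By Lemma 3, every forced edge has $Y\ge\ell$. So $W-Z\ge I(\tau)-J>L-J$. On $D\cap\{J\le L-t\}$, put $g=L-t-J\ge0$. Then $-Z\ge t/2+g$ and $V-J\le3\rho^2+g$. The argument with the minus sign is thus at least

$$\frac{\alpha+g}{\sqrt{3\rho^2+g}}\ge\frac{\alpha+g}{2\rho+g/\rho}\ge\frac1{2\kappa}.$$

On $D$ we have $J(\tau)\le J(x)$, so by (1) the rest of $D$ has probability at most $2^{-\alpha}$. Hence

$$Q(D)\le\Phi(-c/2)+O(\kappa).$$

Lemma 2 completes the proof. ∎

## 3 Results on Specific Problems

### 3.1 Description of the problems

An MDP is *homogeneous* if all state-action pairs have the same list $p_1\ge\dots\ge p_b$ of transition probabilities, with $b\ge2$. We write $H=\sum_jp_j\log(1/p_j)$. Throughout this section, states record the past.

The *Coin* problem is the homogeneous MDP with two actions and probabilities $(1/2,1/2)$. We also consider homogeneous idealizations of the three problems of [11]: Frozen Lake, Drone Coverage with one drone exposed to the wind, and Connect4 against a uniformly random opponent. These ignore borders, terminal states, full columns and the cases where the wind has no effect.

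### 3.2 Results

The Coin problem shows that the term $2\Phi(-c/2)$ in Proposition 3 cannot be reduced for any $c$.

**Proposition 4.** *Fix $c>0$ and define $m$ by $m+c\sqrt m=k$. In the Coin problem, $\Gamma(m+c\sqrt m)=1$, and $\mathrm{Sim}(m)\to2\Phi(-c/2)$ as $k\to\infty$.*

*Proof.* Every scenario has $I=k+1$, so $\Gamma(k)=1$. Proposition 3 with $\Lambda=1$ gives $\mathrm{Sim}(m)\le2\Phi(-c/2)+o(1)$.

For the converse, let $n=\lceil k+1-m\rceil$, $j=\lceil\log k\rceil$ and $K=k+1-j$, so that $n/\sqrt K\to c$. Keep all transitions during the first $j$ steps. Independently in each of the $2^j$ resulting subtrees, choose $n$ of the remaining $K$ levels uniformly at random, and keep only the first child on these levels. This gives a random simplification $Q$ of size $2^{k+1-n}\le2^m$. Let $\mu$ be its average.

Let $z(x)$ count the moves to a first child among the last $K$ steps of $x$. Then

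$$\frac{\mu(x)}{P(x)}=2^n\binom{z(x)}{n}\Big/\binom Kn .$$

This is non-decreasing in $z$, so $\max_D|\mu(D)-P(D)|$ is attained on a set of the form $\{z\ge\theta\}$. The law of $z$ is $\mathrm{Bin}(K,1/2)$ under $P$ and $n+\mathrm{Bin}(K-n,1/2)$ under $\mu$. By the central limit theorem, the distribution functions of $(2z-K)/\sqrt K$ converge uniformly to $\Phi(\cdot)$ and $\Phi(\cdot-c)$ respectively. The maximum therefore tends to $\delta=1-2\Phi(-c/2)$.

Now fix any set $D$. Since $Q(D)$ is an average of $2^j$ independent variables in $[0,1]$, some outcome satisfies $|Q(D)-\mu(D)|\le2^{-j/2}$. Given a predicate, choose such an outcome in each tree. Every utility then has error at most $\delta+o(1)$, so the similarity is at least $1-\delta-o(1)$. ∎

In the Coin problem, the threshold rule with parameter $L\le k$ retains a set of probability at most $2^{L-k-1}$. Taking $D$ to be the complement of this set in the construction of Lemma 2 shows that the rule needs $\Omega(2^k)$ scenarios to guarantee any fixed positive similarity. Proposition 4 achieves such a guarantee with $2^{k-\Theta(\sqrt k)}$ scenarios. The $\sqrt m$ term in Corollary 1 is therefore necessary.

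We can now quantify how far the heuristic of [11] is from the best simplification.

**Proposition 5.** *Consider homogeneous MDPs with fixed probabilities $(p_j)$, whose states record the past, and let $k\to\infty$.*

1. *For any fixed target in $(0,1)$, the least budget whose guaranteed similarity reaches the target is $2^{kH+O(\sqrt k)}$. The threshold rule reaches it with a budget of this form.*
2. *Suppose that $(kH-m)/\sqrt k\to\infty$. For any signs $\epsilon_0,\dots,\epsilon_{k-1}\in\{-1,1\}$, there is a predicate with $imp_i=\epsilon_i+o(1)$ for all $i$, on which every simplified HXP with budget $2^m$ returns $imp'_i=-\epsilon_i+o(1)$.*
3. *Making the last $n$ steps deterministic uses $b^{k+1-n}$ scenarios per tree and has worst-case similarity exactly $p_1^n$.*

*Proof.* In each tree, $I$ is a sum of $k+1$ independent bounded variables of mean $H$. By Chebyshev's inequality, $\Gamma(kH+B\sqrt k)\to0$ and $\Gamma(kH-B\sqrt k)\to1$ as $B\to\infty$, uniformly in $k$. Item 1 follows from Propositions 1 and 2, with $\alpha$ and $t$ chosen as in Corollary 1.

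For item 2, take $\alpha=t=(kH-m)/3$. Then $\gamma(L)\to1$ and $\beta\to0$. By (3), (4) and Lemma 1, $P(D)\to1$ while $Q(D)\to0$ uniformly over simplifications of size at most $2^m$. Use the predicate of Lemma 2, negated on the trees $T_{i,a}$ with $\epsilon_i=-1$.

For item 3, the retained scenarios have total probability $p_1^n$, and $Q\ge P$ on them. Every utility thus has error at most $1-p_1^n$, with equality when $D$ is the set of discarded scenarios. The construction of Lemma 2 with these sets gives similarity $p_1^n$. ∎

By item 2, below the entropy budget there is a predicate for which every simplified HXP displays the single harmful action of the history as the most important one. By item 3, the last-$n$ heuristic needs $\Theta(b^k)$ scenarios for a fixed guarantee. It can thus be improved by a factor exponential in $k$ exactly when the transitions are not uniform. Table 1 gives the values.

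**Table 1.** Idealized problems. The last two columns give the base of the exponential number of scenarios needed for a fixed guaranteed similarity.

| Problem | Probabilities | Worst-case similarity, last $n$ | Base, last $n$ | Optimal base $2^H$ |
|---|---|---|---|---|
| Frozen Lake | 0.6, 0.2, 0.2 | $0.6^n$ | 3 | ≈ 2.59 |
| Drone Coverage | 0.4, 0.3, 0.2, 0.1 | $0.4^n$ | 4 | ≈ 3.60 |
| Connect4 | 1/7 each | $7^{-n}$ | 7 | 7 |

The hard set $D$ can be quite ordinary. Consider a large frozen lake without holes, an agent that always chooses *down*, and the same tie-breaking order in every cell. The charge $C$ is a linear function of the numbers of left and right slips, and hence an affine function of the final position. So $D$ is a half-plane, which is a *region* predicate in the sense of [11]. For the utility of *down*, the bounds (3) and (4) then apply without any record of the past.

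## 4 Related Work

The accuracy of approximate HXP is evaluated experimentally in [11]. Backward-HXP [12] handles long histories differently, by computing exact scores at a short horizon for intermediate predicates. The hardness results in these papers concern exact computation. We are not aware of an earlier lower bound on the number of scenarios needed by approximations that depend on the predicate.

Determinization is widely used in probabilistic planning, notably in FF-Replan [15]. The reduced models of Pineda and Zilberstein [8] keep several primary outcomes and a bounded number of exceptions, and Saisubramanian and Zilberstein [10] vary the selected outcomes between state-action pairs. These works aim to find good policies, whereas we evaluate a fixed one.

Proposition 1 adapts known ideas. Poole [9] enumerates likely worlds and bounds the error by the unexplored probability, and Tunstall [14] grows a tree by expanding its most likely nodes. The role of the tail of $-\log P$ in approximating a distribution, and counting bounds such as (1), belong to the information-spectrum theory of Han and Verdú [6]. There, one approximation must be accurate on all events. Propositions 2 and 3 allow a different approximation for each event, and Proposition 4 shows that this changes the answer.

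Several tools in our proofs are borrowed. Inequality (2) is of the type studied by Fan, Grama and Liu [3]. The proof of (5) is Lindeberg's method for martingales, as used by Bolthausen [2]. Summed along a chain of Lemma 1, the variables $X$ are analogous to the rank scores of Savage [13]. Hiding about $\sqrt k$ modifications at random positions, as in Proposition 4, is the mechanism behind the square root laws of steganography [4] and covert communication [1]. The related question of detecting likelihood-based truncation in language models is studied in [5].

## 5 Conclusion

We have determined how much can be gained by refining the use of likely transitions in HXP. When states record the past and ties are ordered in advance, a threshold rule matches any guarantee achievable with $N$ scenarios, up to a fixed loss in similarity and a factor $2^{O(\sqrt{\log N})}$ in budget. When transition probabilities are at least $N^{-o(1)}$, the worst-case trade-off between the two is given by $2\Phi(-c/2)$.

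These guarantees are worst-case over predicates, so they are consistent with the good averages reported in [11]. They are also specific to simplifications. They do not cover methods that merge scenarios, or that sample them from the true dynamics. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(k|A|/\delta))$ samples per tree give similarity $1-\varepsilon$ with probability $1-\delta$, for any given predicate. The exponential cost in Proposition 5 is thus caused by systematically favouring likely transitions. One question left open is the coefficient of $\sqrt k$ in Proposition 5 for a given non-uniform distribution.
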